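\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\AGR}{\mathcal{AGR}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\val}{val}

\title{How Much Can a Black-box Server Gain?\\ Byzantine Error Floors of Hidden Stateless Aggregation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box server in federated learning hides its aggregation rules from Byzantine clients. Zhao et al.\ argued that this lowers the attack impact from a maximum to an expectation, which leaves open whether the best hidden defense beats the best public one. We answer this for stateless training, in which every client sends a fresh stochastic gradient of variance at most $G_l^2$ in each round and the server uses neither history nor trusted data. Suppose that $h$ of $n$ clients are corrupted before training, with $\delta=h/n\le 1/8$ and $h\ge\ln(1/\delta)$. On homogeneous data, among servers whose convergence is slowed by at most a fixed power of $1/\delta$, the optimal floor of the expected squared gradient norm is $\Theta(\delta G_l^2)$ for white-box servers and $\Theta(\delta^2G_l^2)$ for black-box servers. A single hidden static rule therefore goes below the $\delta G_l^2$ barrier known for permutation-invariant methods. With heterogeneity $G_g^2\le\delta G_l^2/\ln(1/\delta)$, the black-box optimum is $\Theta(\delta^2G_l^2+G_g^2)$. The lower bounds cover arbitrary hidden candidate sets and rest on a simulation lemma for random coalitions. We also show that hidden mixtures of Krum, Median, Trimmedmean and Bulyan remain at $\Omega(\delta G_l^2)$.
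\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by aggregating updates from many clients, some of whom may be malicious. Robust rules such as Krum~\cite{krum}, Median, Trimmedmean~\cite{yin} and Bulyan~\cite{bulyan} limit the damage, but attacks tailored to a known rule can still be effective~\cite{fang,she}.

Zhao et al.~\cite{zhao} therefore study a black-box server, which samples a rule in each round from a hidden candidate set. They observe that the impact of an uninformed attacker is an expectation over attacks, and so is at most the maximum that an informed attacker achieves. This compares two attackers against one defense. It does not compare the best defenses, and their convergence bound is the same whether or not the candidate set is hidden.

For training without history, the benchmark is due to Karimireddy, He and Jaggi~\cite{khj}. With a fraction $\delta$ of Byzantine clients and gradient variance $G_l^2$, permutation-invariant methods suffer an error of order $\delta G_l^2$, even on homogeneous data. Client momentum removes this term, and the convergence theorem of~\cite{zhao} uses it. Momentum requires clients to keep state, however, and the FedAvg protocol stated in~\cite{zhao} keeps none. We ask: \textit{When clients and rules are stateless, how far can hiding the rules lower the error floor?}

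We first construct a hidden static rule with floor $O(\delta^2G_l^2)$ on homogeneous data. It follows a robust estimate while the gradient is large. When the gradient is too small for that estimate to resolve, it follows one secretly chosen client. The guarantee is in expectation over this choice. It requires the corrupted set to be fixed without knowledge of the choice, but survives if the secret leaks afterwards.

Our main result is that this order is optimal, unless convergence is slowed by more than every fixed power of $1/\delta$. No hidden candidate set or sampling distribution does better, even against attackers who are never told anything about it. The main step shows that a random coalition can reverse the expected update of any such defense with probability $\Omega(\delta)$. The same argument shows that public defenses remain at $\Omega(\delta G_l^2)$ without permutation invariance, and that heterogeneity erodes the gain. Finally, we show that translation-equivariant rules, including all four used in~\cite{zhao}, cannot realize the gain.

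All results assume full participation, no trusted data, $\delta\le1/8$, and at least $\ln(1/\delta)$ tolerated malicious clients. Constants are not optimized, so the separation concerns small $\delta$.

\section{Preliminary}

\paragraph{Federated Learning}
There are $n$ clients with objectives $f_i:\mathbb{R}^d\to\mathbb{R}$, and the goal is to minimize $\F=\frac1n\sum_i f_i$. In round $t$, the server broadcasts $x^{t-1}$ and each benign client returns a stochastic gradient $V_i^t$ at that point. The server applies an aggregation rule and updates the model:
\[
Q^t=\AGR(V_1^t,\dots,V_n^t),\qquad x^t=x^{t-1}-\eta Q^t .
\]
A \emph{rule} is any measurable map $(\mathbb{R}^d)^n\to\mathbb{R}^d$. It may treat clients differently, but it sees only the current updates. To fix the scale of $\eta$, we require $|\AGR(v)|\le\max_i|v_i|$ when $d=1$. The mean and the four rules named above satisfy this.

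\paragraph{Byzantine Attacks in FL}
A set $B\subseteq[n]$ of at most $h$ clients is malicious. As in~\cite{zhao,khj}, it stays fixed during training. Its members collude and send arbitrary vectors. They know the learning problem and see all broadcast models and all benign updates, including those of the current round. Throughout,
\begin{equation}\label{eq:standing}
\delta=h/n\le 1/8,\qquad h\ge\ln(1/\delta).
\end{equation}

\paragraph{Assumptions}
A \emph{problem} consists of objectives, gradient distributions and an initial point that satisfy the following standard conditions, where $G_l>0$ and $G_g\ge0$.

\begin{assumption}[Unbiased stochastic gradient]
Given the past and the server's secret, the benign $V_i^t$ are independent with means $\nabla f_i(x^{t-1})$.
\end{assumption}
\begin{assumption}[Bounded variance]
Under the same conditioning, $\E\|V_i^t-\nabla f_i(x^{t-1})\|^2\le G_l^2$ for benign $i$.
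\end{assumption}
\begin{assumption}[Bounded data heterogeneity]
$\|\nabla f_i(x)-\nabla\F(x)\|\le G_g$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}[$L$-smoothness]
$\nabla\F$ is $L$-Lipschitz, and $\Delta=\F(x^0)-\inf\F$ is finite.
\end{assumption}

\section{Optimal Byzantine Robustness with A Stateless Black-box Server}

\subsection{\texttt{Attack and Defense} Model}

Following~\cite{zhao}, a \emph{defense} is a candidate set $\mathcal S$ of rules together with a distribution $P$ on it. In each round, after the updates arrive, the server draws a rule independently from $P$. The defense is \emph{static} if $|\mathcal S|=1$ and \emph{dynamic} otherwise.

A \emph{white-box server} uses one fixed, public defense. A \emph{black-box server} draws its defense once, in secret, from a distribution over defenses. This draw is independent of the problem and of $B$. A white-box server is thus the special case of a point mass. The design of either server may depend on $n,h,d,L,G_l,G_g$, but not on $\eta$ or the number of rounds $T$. The weighted sampling strategy of~\cite{zhao} needs a root dataset and lies outside this model.

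\begin{definition}\label{def:floor}
A server has \emph{floor} $\Phi$ with \emph{slowdown} $C\ge1$ if, for every problem, every $B$, every attack, every $T$ and every $0<\eta\le1/(CL)$,
\begin{equation}\label{eq:floor}
\frac1T\sum_{t=1}^T\E\|\nabla\F(x^{t-1})\|^2\le\Phi+C\Big(\frac{\Delta}{\eta T}+L\eta G_l^2\Big).
\end{equation}
The expectation includes the secret draw.
\end{definition}

This is the usual form of a guarantee for robust SGD. For $\eta$ proportional to $T^{-1/2}$, the right side is $\Phi+O(C/\sqrt T)$.

\subsection{Static Defense Strategies}

Let $\clip_R$ denote projection onto the ball of radius $R$ around the origin. Split the clients into $8h$ fixed groups, each of size at least $\lfloor n/(8h)\rfloor$, and average the updates in each group. Around each group mean, take the smallest closed ball that contains more than $4h$ of the group means. Let $\hat g$ be a group mean whose ball is smallest. This is a standard median-of-means estimate~\cite{hsu}.

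Before training, the server draws a secret index $i^\star$ uniformly from $[n]$. In every round it uses the rule
\begin{equation}\label{eq:rule}
\AGR_{i^\star}(V)=\frac12\Big(\hat g-\clip_R(\hat g)+\delta^{3/2}\clip_{G_l/\delta}(V_{i^\star})\Big),\qquad R=100\sqrt\delta\,G_l .
\end{equation}
The proofs of all three theorems are in Appendix~\ref{app}.

\begin{theorem}[Convergence Analysis]\label{thm:upper}
Assume~\eqref{eq:standing} and $G_g^2\le\delta G_l^2$. In every dimension, the black-box server~\eqref{eq:rule} has floor $O(\delta^2G_l^2+G_g^2)$ with slowdown $8\delta^{-3/2}$. This holds even if the attackers are told $i^\star$ after $B$ is fixed. For each fixed $i^\star$, the same rule is a white-box server with floor $O(\delta G_l^2)$ and slowdown $8$.
\end{theorem}

The term $\hat g-\clip_R(\hat g)$ vanishes when $\|\hat g\|\le R$, and $R$ exceeds the error that attackers can typically induce in $\hat g$. This term therefore almost never points uphill. If $i^\star$ is benign, its nearly unbiased gradient continues the descent below level $R$. If $i^\star$ is malicious, which has probability at most $\delta$, its contribution is too small to sustain a gradient much larger than $R$.

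\subsection{Dynamic Defense Strategies}

A server could try to lower the failure probability $\delta$ with a secret committee, several layers of trust, or a larger hidden candidate set. The next theorem limits all such designs.

\begin{theorem}[Lower Bound Analysis]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds under~\eqref{eq:standing}. Suppose that a server for $d=1$ has floor $\Phi$ with slowdown $C$, and let
\[
\ell=\min\Big\{1+\frac{\ln C}{\ln(1/\delta)},\ \frac1\delta\Big\}.
\]
\begin{enumerate}
\item[(i)] If the server is white-box, then $\Phi\ge c\,\delta G_l^2/\ell$.
\item[(ii)] If the server is black-box, then $\Phi\ge c\,\delta^2G_l^2/\ell$.
\item[(iii)] If the server is black-box, then also $\Phi\ge c\min\{G_g^2,\ \delta G_l^2/\ln(C/\delta)\}$.
\end{enumerate}
The hard problems have convex $\F$, and those for (i) and (ii) have identical clients.
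\end{theorem}

In particular, (ii) gives $\Phi\ge c\delta^3G_l^2$ for every finite slowdown. The attackers in (ii) and (iii) corrupt a uniformly random set and learn the defense by trial, from the broadcast models. Their learning phase may take exponentially many rounds in $n$, which Definition~\ref{def:floor} permits because it covers all $T$.

In the proof, every update takes one of two values, and the sign of the gradient determines whether the larger value has probability $p$ or $p'=p+\Theta(\delta)$. A random coalition of density $\Theta(\delta)$ can make the first case look like the second. This only shows that \emph{some} coalition reverses the expected update, and such coalitions might be very rare. Lemma~\ref{lem:sim} shows that the imitation remains possible after deleting any up-closed family of coalitions whose measure is a small multiple of $\delta$. The harmful coalitions must therefore have measure $\Omega(\delta)$.

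For the candidate sets used in practice, a stronger bound holds.

\begin{theorem}[Translation-equivariant Rules]\label{thm:equi}
Assume~\eqref{eq:standing} and $d=1$. Suppose that every rule a black-box server may use satisfies $\AGR(v_1+z,\dots,v_n+z)=\AGR(v)+z$. Then its floor is at least $c\,\delta G_l^2$, whatever its slowdown, for an absolute constant $c>0$.
\end{theorem}

Krum, Median, Trimmedmean and Bulyan, with ties broken by index, all have this property. Rule~\eqref{eq:rule} avoids it by treating small gradients differently from large ones.

\subsection{White-box Servers v.s.\ Black-box Servers}

Since $8\delta^{-3/2}\le\delta^{-3}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

\begin{corollary}\label{cor}
Assume~\eqref{eq:standing} and fix $\omega\ge3$. Among servers with slowdown at most $\delta^{-\omega}$, the best floor achievable in all dimensions is
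\begin{align*}
\text{white-box:}&\quad\Theta(\delta G_l^2) &&\text{if } G_g^2\le\delta G_l^2,\\
\text{black-box:}&\quad\Theta(\delta^2G_l^2+G_g^2) &&\text{if } G_g^2\le\delta G_l^2/\ln(1/\delta).
\end{align*}
For larger $G_g$, the black-box floor is $\Omega(\delta G_l^2/\ln(1/\delta))$. The constants depend only on $\omega$.
\end{corollary}

In this class of servers, the passage from a maximum to an expectation in~\cite{zhao} is thus worth a factor $\Theta(\delta)$ on homogeneous data. The expectation that matters is over which clients are corrupted. Keeping the rule secret after the corruption does not improve the order further. Nor does switching rules: a static rule is optimal. Indeed, redrawing $i^\star$ in each round would give a single public defense, to which Theorem~\ref{thm:lower}(i) applies.

\section{Related Works}

\paragraph{Robust Aggregation Rules}
The closest result is Theorem~II of Karimireddy, He and Jaggi~\cite{khj}. It gives excess loss $\Omega(\delta G_l^2/\mu)$ on $\mu$-strongly convex problems when $h\ge4(1+\log T)$, for algorithms that are invariant under a separate permutation of the clients in each round. They remark that memoryless methods have this invariance. Rule~\eqref{eq:rule} stores no past update, yet its fixed secret breaks the invariance. Our hard problems build on their idea of hiding an attack in rare large gradients.

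Without momentum, rules that are $(h,\alpha)$-robust in the sense of Allouah et al.~\cite{allouah} have floor $O(\alpha(G_l^2+G_g^2))$, and necessarily $\alpha\ge h/(n-2h)$. Ruan, Wang and Liu~\cite{ruan} prove a general form of this bound and show that particular rules attain it. History removes the noise term altogether, whether it is kept by the server~\cite{alistarh} or by the clients~\cite{khj}. Our lower bounds do not apply to those methods. Median-of-means aggregation was used for Byzantine learning in~\cite{chen}.

\paragraph{Randomization Enhanced Robustness}
MixTailor~\cite{mixtailor} samples a rule in each round, and Zhao et al.~\cite{zhao} also hide the candidate set. Holdout SGD~\cite{holdout} relies on randomly chosen committees of clients. These methods draw fresh randomness in each round, whereas our gain comes from one persistent draw.

\paragraph{Influence of Coalitions}
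The power of coalitions over functions of independent inputs goes back to Ben-Or and Linial~\cite{bl}. Filmus et al.~\cite{filmus} use random coalitions to bias Boolean functions. Mahloujifar, Mahmoody and Mohammed~\cite{mmm} study online tampering by a correlated random set, and the coupling in Lemma~\ref{lem:sim} is a process of that type. They bound the bias averaged over the set. We need to reproduce a prescribed distribution while avoiding an arbitrary up-closed family of sets. The sprinkling argument and the influence inequality in our proof are standard tools.

\section{Conclusions}

For stateless training on nearly homogeneous data, under~\eqref{eq:standing} and with polynomial slowdown, hiding the aggregation rule lowers the optimal noise floor from order $\delta G_l^2$ to order $\delta^2G_l^2$ and no further. We have not determined the optimal floor for unbounded slowdown, for heterogeneity beyond the range of Corollary~\ref{cor}, or under client sampling. It is also open whether the black-box lower bounds hold for attackers who have only polynomially many rounds to learn the defense.

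{\small
\begin{thebibliography}{99}
\bibitem{alistarh} D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
\bibitem{allouah} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
\bibitem{holdout} S. Azulay, L. Raz, A. Globerson, T. Koren, Y. Afek. Holdout SGD: Byzantine tolerant federated learning. arXiv:2008.04612, 2020.
\bibitem{bl} M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS, 1985.
\bibitem{krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.
\bibitem{chen} Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. POMACS, 2017.
\bibitem{bulyan} E. M. El Mhamdi, R. Guerraoui, S. Rouault. The hidden vulnerability of distributed learning in Byzantium. ICML, 2018.
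\bibitem{fang} M. Fang, X. Cao, J. Jia, N. Z. Gong. Local model poisoning attacks to Byzantine-robust federated learning. USENIX Security, 2020.
\bibitem{filmus} Y. Filmus, L. Hambardzumyan, H. Hatami, P. Hatami, D. Zuckerman. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. arXiv:1902.07426, 2019.
\bibitem{hsu} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
\bibitem{khj} S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
\bibitem{mmm} S. Mahloujifar, M. Mahmoody, A. Mohammed. Universal multi-party poisoning attacks. ICML, 2019.
\bibitem{mixtailor} A. Ramezani-Kebrya, I. Tabrizian, F. Faghri, P. Popovski. MixTailor: Mixed gradient aggregation for robust learning against tailored attacks. TMLR, 2022.
\bibitem{ruan} B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
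\bibitem{she} V. Shejwalkar, A. Houmansadr. Manipulating the Byzantine: Optimizing model poisoning attacks and defenses for federated learning. NDSS, 2021.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.
\bibitem{zhao} F. Zhao, Y. Xie, X. Ren, B. Ding, S. Yang, Y. Li. Understanding Byzantine robustness in federated learning with a black-box server. arXiv:2408.06042, 2024.
\end{thebibliography}}

\appendix
\section{Detailed Derivations}\label{app}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a round and condition on $i^\star$ and the past. Write $g=\nabla\F(x^{t-1})$, $a=\|g\|$ and $\lambda=\delta^{3/2}$.

\paragraph{Error of the robust estimate.}
Every group has at least $1/(16\delta)$ members. The mean of a group with no malicious member therefore has expected squared distance at most $16\delta G_l^2+G_g^2\le17\delta G_l^2$ from $g$.

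Suppose that more than $4h$ group means lie within $u/3$ of $g$. Then the ball around $\hat g$ has radius at most $2u/3$ and contains one of them, so $\|\hat g-g\|\le u$. Hence $\|\hat g-g\|>u$ requires at least $3h$ groups with no malicious member to be farther than $u/3$ from $g$. By Markov's inequality, independence and $e^{-h}\le\delta$, for $u\ge R$,
\[
\Pr(\|\hat g-g\|>u)\le2^{8h}\Big(\frac{153\,\delta G_l^2}{u^2}\Big)^{3h}\le\Big(\frac{R^2}{10u^2}\Big)^{3h}\le\delta^6\Big(\frac Ru\Big)^6 .
\]
Put $\varepsilon=(\|\hat g-g\|-R)_+$. Integration gives $\E\varepsilon\le\delta^6R/5$ and $\E\varepsilon^2\le\delta^6R^2/10$.

Let $Z=\hat g-\clip_R(\hat g)$. We claim that
\begin{equation}\label{eq:Z}
\langle Z,g\rangle\ge a(a-2R)_+-a\varepsilon,\qquad\|Z\|\le a+\varepsilon .
\end{equation}
The second bound follows from $\|Z\|=(\|\hat g\|-R)_+$. For the first, suppose initially that $\varepsilon=0$. Then $\|Z-g\|\le2R$, so $\langle Z,g\rangle\ge a(a-2R)$. Also, if $Z\ne0$, then $Z$ is a positive multiple of $\hat g$ and $\langle\hat g,g\rangle\ge\|\hat g\|(\|\hat g\|-R)>0$. In general, $\hat g$ is within $\varepsilon$ of the ball of radius $R$ around $g$, and $Z$ is a $1$-Lipschitz function of $\hat g$. This proves~\eqref{eq:Z}.

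\paragraph{Bounds for every $i^\star$.}
The term $\lambda\clip_{G_l/\delta}(V_{i^\star})$ has norm at most $\sqrt\delta G_l=R/100$. So~\eqref{eq:Z} gives
\begin{align}
\E\langle Q,g\rangle&\ge\tfrac12a(a-3R)\ge\tfrac14(a^2-9R^2),\label{eq:any}\\
\E\|Q\|^2&\le\tfrac34(a^2+\E\varepsilon^2+\delta G_l^2)\le a^2+G_l^2.\label{eq:second}
\end{align}

\paragraph{A better bound for benign $i^\star$.}
Let $R_0=G_g+6000\,\delta G_l$. We claim that
\begin{equation}\label{eq:benign}
\E\langle Q,g\rangle\ge\tfrac\lambda2a(a-R_0)\ge\tfrac\lambda4(a^2-R_0^2).
\end{equation}
If $a\ge4R$, the first inequality in~\eqref{eq:any} gives $\E\langle Q,g\rangle\ge a^2/8\ge\lambda a^2/2$. If $a<4R$, then $\E\|V_{i^\star}\|^2\le G_l^2+(a+G_g)^2\le(1+401^2/8)G_l^2$. Using $(\|v\|-u)_+\le\|v\|^2/(4u)$ with $u=G_l/\delta$, we obtain
\[
\|\E\clip_{G_l/\delta}(V_{i^\star})-g\|\le G_g+5100\,\delta G_l .
\]
Together with $\E\langle Z,g\rangle\ge-a\,\E\varepsilon\ge-\lambda a\,\delta G_l$, this proves~\eqref{eq:benign}.

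\paragraph{Descent.}
Both~\eqref{eq:any} and~\eqref{eq:benign} have the form $\E\langle Q,g\rangle\ge\zeta(a^2-\bar R^2)$. For $\eta\le\zeta/L$, smoothness and~\eqref{eq:second} yield
\[
\E\F(x^t)\le\F(x^{t-1})-\tfrac12\eta\zeta a^2+\eta\zeta\bar R^2+\tfrac12L\eta^2G_l^2 .
\]
Summing over rounds, still conditionally on $i^\star$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla\F(x^{t-1})\|^2\le2\bar R^2+\frac2\zeta\Big(\frac\Delta{\eta T}+L\eta G_l^2\Big).
\]
The choice $(\zeta,\bar R)=(1/4,3R)$ proves the white-box claim. For benign $i^\star$ we may take $(\zeta,\bar R)=(\lambda/4,R_0)$. Since $\Pr(i^\star\in B)\le\delta$, the black-box server has floor $2R_0^2+18\delta R^2=O(\delta^2G_l^2+G_g^2)$ with slowdown $8/\lambda$. The attack was arbitrary given $i^\star$, so it may depend on $i^\star$. \qed

\subsection{Simulation by Random Coalitions}

We identify subsets of $[n]$ with binary strings. For $r\in[0,1]^n$, let $\mu_r$ be the law of a set that contains each $i$ independently with probability $r_i$. A scalar $r$ means that all rates are equal. A family of sets is \emph{up-closed} if it contains all supersets of its members. Its $\mu_r$-measure is then nondecreasing in each $r_i$.

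For an up-closed family $\cK$ and $S\sim\mu_q$, the \emph{influence} of $i$ is $I_i=\Pr(S\setminus\{i\}\notin\cK,\ S\cup\{i\}\in\cK)$. Bessel's inequality for the orthonormal functions $(\mathbf 1_{i\in S}-q)/\sqrt{q(1-q)}$ gives
\begin{equation}\label{eq:bessel}
q(1-q)\sum_iI_i^2\le\mu_q(\cK)\big(1-\mu_q(\cK)\big).
\end{equation}

Fix an integer $m\ge1$ and set
\[
\kappa=10^{-6},\qquad b=\kappa\delta,\qquad p=\min\{16mb,\tfrac14\},\qquad p'=p+b/4 .
\]
For $W\subseteq[n]$, let the rate vector $r^W$ equal $p$ on $W$ and $p'$ elsewhere. We use two settings of the remaining parameters:
\begin{align*}
\text{(a)}\quad&\theta=b/4,&&\gamma=1408\,\delta^{(m-1)/3},&&\cW=\{[n]\};\\
\text{(b)}\quad&\theta=\kappa^2,&&\gamma=2^{-m}/\delta,&&\cW=\{W:|W|=\lceil3n/4\rceil\}.
\end{align*}

\begin{lemma}[Simulation]\label{lem:sim}
In either setting, let $\cH$ be up-closed with $\mu_{4b}(\cH)\le\theta$. Then there are $W\in\cW$ and a random pair $(D,Y)$ of subsets of $[n]$ such that:
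\begin{enumerate}
\item $D\notin\cH$ almost surely;
\item given $D$, the bits $Y_i$ with $i\notin D$ are independent with rates $r_i^W$;
\item the law of $Y$ is within total variation distance $\gamma$ of $\mu_{p'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction uses a set $W$ and an ordering of $[n]$, both chosen below. For a set $S$, let $S_{<i}$ denote its part that precedes $i$.

\emph{Step 1: the coupling.}
Draw $D$ from $\mu_b$ conditioned on $D\notin\cH$. Generate the bits of $Y$ in order, and define recursively $\pi_i(y)=\Pr(i\in D\mid Y_{<i}=y_{<i})$. Given $D$ and $Y_{<i}=y_{<i}$, the bit $Y_i$ has rate $r_i^W$, unless $i\in D\cap W$, in which case it has rate
\[
q_i(y)=p+\frac{b/4}{\max\{\pi_i(y),\,b/2\}}\in[p,\tfrac34].
\]
Properties 1 and 2 hold by construction.

Call $y$ \emph{exceptional} if $\pi_i(y)<b/2$ for some $i\in W$. For any other $y$, we have $\Pr(Y_i=1\mid Y_{<i}=y_{<i})=p'$ for every $i$, and so $\Pr(Y=y)=\mu_{p'}(y)$. It remains to show that the exceptional strings have $\mu_{p'}$-measure at most $\gamma$.

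\emph{Step 2: the posterior.}
Fix $i$ and $y$. The likelihood of each earlier bit $y_j$ depends on $D$ only through whether $j\in D$. The posterior of $D$ given $Y_{<i}=y_{<i}$ is therefore a product measure $\nu$ conditioned on $D\notin\cH$. For $j\in W$ preceding $i$, the odds of $j\in D$ are multiplied by $q_j/p\in[1,1/p]$ if $y_j=1$, and by a factor at most $1$ if $y_j=0$. All other odds are unchanged.

Thus $\nu$ has rate at most $b/p$ on $y_{<i}$, at most $b$ elsewhere, and exactly $b$ at $i$. Moreover,
\[
\pi_i(y)\ge\nu(i\in D,\ D\notin\cH)=b\,\nu(D\cup\{i\}\notin\cH).
\]
If $y$ is exceptional, then some $i\in W$ therefore satisfies
\begin{equation}\label{eq:exc}
\nu(D\cup\{i\}\in\cH)>1/2 .
\end{equation}

\emph{Step 3: the case $p=1/4$.}
All rates of $\nu$ are at most $4b$. The left side of~\eqref{eq:exc} is then at most $\theta+I_i$, where $I_i$ is the influence of $i$ on $\cH$ under $\mu_{4b}$. By~\eqref{eq:bessel}, at most $3\theta/b$ indices have $I_i>1/3$. This number is below $1$ in setting (a), and equals $3\kappa/\delta\le n/4$ in setting (b). Choose $W\in\cW$ avoiding these indices. Then no string is exceptional, for any ordering.

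\emph{Step 4: the case $p=kb$ with $k=16m$.}
Define $s$ by $1-(1-s)^k=p'$. From $p'\le ks\le p'/(1-p')$ we get $b<s\le2b$. Write $Y'\sim\mu_{p'}$ as the union of independent sets $S^1,\dots,S^k\sim\mu_s$. Let $U\sim\mu_b$ be independent of them, and define the up-closed family
\[
\cK=\{S:\Pr(S\cup U\in\cH)\ge1/4\}.
\]
Markov's inequality gives $\mu_s(\cK)\le4\mu_{4b}(\cH)\le4\theta$. Put
\[
\cP_i=\{S:S_{<i}\notin\cK,\ S_{<i}\cup\{i\}\in\cK\},\qquad z_i=\mu_s(\cP_i).
\]
The families $\{S\in\cP_i:i\in S\}$ are disjoint and contained in $\cK$, so
\begin{equation}\label{eq:sumz}
\sum_iz_i\le\mu_s(\cK)/s\le4\theta/b .
\end{equation}

Given $Y'=y$, the set $S^1$ contains each element of $y$ independently with probability $s/p'\ge1/k=b/p$. The conditional law of $U\cup S^1_{<i}$ is thus a product measure whose rates are at least those of $\nu$. So~\eqref{eq:exc} implies
\[
\tfrac12<\Pr\big(U\cup S^1_{<i}\cup\{i\}\in\cH\mid Y'=y\big)
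\le\tfrac14+\Pr(S^1\in\cK\mid Y'=y)+\Pr(S^1\in\cP_i\mid Y'=y).
\]
One of the last two probabilities must exceed $1/8$.

Now let $\cP$ be any family with $\mu_s(\cP)=z$, and let $N$ count the indices $j$ with $S^j\in\cP$. By symmetry,
\[
\Pr(S^1\in\cP\mid Y')=\E[N/k\mid Y']\le\tfrac1{16}+\Pr(N\ge m\mid Y').
\]
By Markov's inequality, the left side exceeds $1/8$ with probability at most $16\Pr(N\ge m)\le16\binom{16m}{m}z^m\le16(44z)^m$. A union bound yields
\begin{equation}\label{eq:union}
\mu_{p'}(\text{exceptional strings})\le16\cdot44^m\Big(\mu_s(\cK)^m+\sum_{i\in W}z_i^m\Big).
\end{equation}

\emph{Step 5: choosing the ordering in setting (a).}
Here $\mu_s(\cK)\le b<s$, so $\cK$ contains no set of size at most one. We build the ordering from last to first so that every $z_i\le s^{1/3}$.

Let $J$ be the set of indices not yet placed. If $i$ is placed last among $J$, then $z_i$ is the influence $I_i$ of $i$ on the family $\{S\subseteq J:S\in\cK\}$, on ground set $J$ with rate $s$. This family has measure at most $\mu_s(\cK)<s$.
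\begin{itemize}
\item If $|J|\le s^{-2/3}$, then every $I_i$ is at most the probability that $S\setminus\{i\}$ is nonempty, which is at most $s|J|\le s^{1/3}$.
\item If $|J|>s^{-2/3}$, then~\eqref{eq:bessel} gives $\sum_{i\in J}I_i^2\le1$, so some $I_i\le|J|^{-1/2}\le s^{1/3}$.
\end{itemize}
The required ordering therefore exists. By~\eqref{eq:sumz}, $\sum_iz_i\le1$. Since $44^3s\le\delta$, the right side of~\eqref{eq:union} is at most $1408\,(44s^{1/3})^{m-1}\le\gamma$.

\emph{Step 6: choosing $W$ in setting (b).}
Use any ordering. By~\eqref{eq:sumz}, $\sum_iz_i\le4\kappa/\delta\le4\kappa n$, so at most $n/4$ indices have $z_i>1/88$. Choose $W\in\cW$ avoiding them. Since also $\mu_s(\cK)\le4\kappa^2\le1/88$, the right side of~\eqref{eq:union} is at most $1408\cdot2^{-m}(4\kappa^2+4\kappa/\delta)\le\gamma$.
\end{proof}

We also need a bound on the size of a random coalition. By~\eqref{eq:standing}, $h\ge3$ and $e^{-h}\le\delta$. Hence for $S\sim\mu_{4b}$,
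\begin{equation}\label{eq:size}
\Pr(|S|>h)\le\binom n{h+1}(4b)^{h+1}\le(4e\kappa)^{h+1}\le(4e\kappa)^3e^{2-h}\le\kappa^2\delta/100 .
\end{equation}
This is at most $\theta/2$ in both settings.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use setting (a) for parts (i) and (ii). We use setting (b) for part (iii), where we may assume $G_g>0$. Let $m\ge1$ be the least integer for which
\begin{equation}\label{eq:gamma}
\gamma\le b/(96C).
\end{equation}
Since $\delta\le1/8$, we have $m=O(1+\ln C/\ln(1/\delta))$ in setting (a), and $m=O(\ln(C/\delta))$ in setting (b).

\paragraph{The form of the hard problems.}
Let $\Lambda=G_l/\sqrt{p'}$ in setting (a), and $\Lambda=\min\{G_l/\sqrt{p'},\,4G_g/b\}$ in setting (b). Put $\bar p=(p+p')/2$ and $\rho=\Lambda b/8$.

Each problem starts at $x^0=0$ and is specified by rate functions $r_i:\mathbb{R}\to[p,p']$. At the point $x$, benign client $i$ sends $\Lambda(Y_i-\bar p)$, where $Y_i$ is a fresh bit of rate $r_i(x)$. Thus
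\[
f_i'(x)=\Lambda(r_i(x)-\bar p)\in[-\rho,\rho],
\]
and the variance is at most $\Lambda^2p'\le G_l^2$. In setting (a), all the $r_i$ will coincide. In setting (b), $|f_i'-\F'|\le2\rho\le G_g$. The rates will be constant except for linear transitions of length $2\rho/L$, so $\F$ is $L$-smooth.

\paragraph{Slow defenses and harmful coalitions.}
For a defense $(\mathcal S,P)$ and $y\in\{0,1\}^n$, define
\[
A(y)=\Lambda^{-1}\,\E_{\AGR\sim P}\,\AGR\big(\Lambda(y_1-\bar p),\dots,\Lambda(y_n-\bar p)\big)\in[-1,1].
\]
Call the defense \emph{slow} if $\E_{\mu_{p'}}A\le2\gamma$. For $D\subseteq[n]$, let
\[
\val(D,W)=\E_{Y\sim\mu_{r^W}}\max\{A(y):y_i=Y_i\text{ for all }i\notin D\}.
\]
Call $D$ \emph{harmful} if $\val(D,W)>0$ for some $W\in\cW$. The family $\cH$ of harmful sets is up-closed.

If the defense is not slow, then $\mu_{4b}(\cH)>\theta$. Otherwise Lemma~\ref{lem:sim} would give the contradiction
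\[
0\ge\E\val(D,W)\ge\E A(Y)\ge\E_{\mu_{p'}}A-2\gamma>0 .
\]
A $\mu_{4b}$-random set of size at most $h$ can be extended at random to a uniform set of size $h$. By~\eqref{eq:size}, we conclude:
\begin{equation}\label{eq:harm}
\text{if a defense is not slow, at least a fraction $\theta/2$ of the $h$-sets are harmful.}
\end{equation}

In both problems below, we fix $\tau>0$, take $\eta=\tau/T$, and let $T\to\infty$. All updates have absolute value at most $\Lambda$, so $|Q^t|\le\Lambda$. Given the defense, the martingale
\[
M_t=\eta\sum_{j\le t}\big(Q^j-\E[Q^j\mid\text{rounds before }j]\big)
\]
satisfies $\E M_T^2\le\tau^2\Lambda^2/T$. By Doob's inequality, $\max_{t\le T}|M_t|\to0$ in probability.

\paragraph{Problem I: slow defenses make too little progress.}
Let all rates equal $p'$ on $[-3\gamma\Lambda\tau,\infty)$. To the left of this half-line, they move linearly to $\bar p$ and then stay there. Then $\F$ is convex, $\F'=\rho$ on the half-line, and $\Delta=3\gamma\Lambda\tau\rho+\rho^2/L$. No client attacks.

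Under a slow defense, the leftward drift accumulated on the half-line is at most $2\gamma\Lambda\tau$. The model therefore stays on the half-line with probability tending to one. By Fatou's lemma and~\eqref{eq:floor},
\[
\rho^2\Pr(\text{slow})\le\Phi+3C\gamma\Lambda\rho+\frac{C\rho^2}{L\tau},
\]
where the probability is over the secret draw. Let $\tau\to\infty$. Using $\Lambda=8\rho/b$ and~\eqref{eq:gamma},
\begin{equation}\label{eq:I}
\Phi\ge\rho^2\big(\Pr(\text{slow})-1/4\big).
\end{equation}

\paragraph{Problem II: harmful coalitions block the descent.}
Place one unit interval $X_W\subset(0,\infty)$ for each $W\in\cW$, with gaps of length $2\rho/L$. The rate vector equals $r^W$ on $X_W$, is interpolated linearly in the gaps, and is constant to the left of the first interval. To the right of the last interval, all rates move linearly to $\bar p$ and then stay there.

All sets in $\cW$ have the same size. Up to the right end of the last interval, $\F'$ is therefore the constant $-\rho(2|W|/n-1)\le-\rho/2$. After that it increases to zero. Thus $\F$ is convex and $\Delta$ is finite. This problem depends on neither $\tau$ nor the secret.

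A coalition $B$ attacks as follows, always sending values of the form $\Lambda(y_i-\bar p)$ with $y_i\in\{0,1\}$.
\begin{enumerate}
\item For the first $\lceil\sqrt T\rceil$ rounds, it uses uniformly random bits. It reads $Q^t=(x^{t-1}-x^t)/\eta$ from the broadcasts. It lets $\hat A(y)$ be the average of $Q^t/\Lambda$ over those rounds in which the full bit pattern was $y$, or zero if there were none.
\item In each later round, it observes the benign bits and chooses its own bits to maximize $\hat A$.
\end{enumerate}
In the first phase, the model moves by at most $\lceil\sqrt T\rceil\tau\Lambda/T\to0$, so for large $T$ it stays to the left of all the intervals. The patterns are then i.i.d.\ with full support. By the law of large numbers, $\|\hat A-A\|_\infty\to0$ in probability.

Suppose that $B$ is harmful for the drawn defense, say $\val(B,W)>0$. With probability tending to one, $\|\hat A-A\|_\infty\le\val(B,W)/2$. On this event, every later round with $x^{t-1}\in X_W$ satisfies
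\[
\E[Q^t\mid\text{rounds before }t]\ge\Lambda\big(\val(B,W)-2\|\hat A-A\|_\infty\big)\ge0 .
\]
The model thus has no rightward drift in $X_W$. Crossing $X_W$ from left to right would require $M_t$ to change by at least $1-\eta\Lambda$, which has probability tending to zero. So with probability tending to one, $|\F'(x^t)|\ge\rho/2$ in all rounds. Apply Fatou's lemma and~\eqref{eq:floor}, and then let $\tau\to\infty$. For every fixed $B$ of size $h$, we obtain
\begin{equation}\label{eq:II}
\Phi\ge\tfrac14\rho^2\Pr(B\text{ is harmful for the drawn defense}).
\end{equation}

\paragraph{Conclusion.}
A white-box server has a single defense. If it is slow, we apply~\eqref{eq:I}. Otherwise,~\eqref{eq:harm} provides a harmful $B$ and we apply~\eqref{eq:II}. In both cases $\Phi\ge\rho^2/4$.

For a black-box server with $\Pr(\text{slow})\ge1/2$, inequality~\eqref{eq:I} gives $\Phi\ge\rho^2/4$. Otherwise, we average~\eqref{eq:II} over a uniform $B$ and use~\eqref{eq:harm}. In both cases $\Phi\ge\theta\rho^2/16$.

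Finally, $p'\le\min\{17mb,1/2\}$. In setting (a), this gives
\[
\rho^2=\frac{b^2G_l^2}{64p'}\ge G_l^2\max\Big\{\frac b{1088m},\frac{b^2}{32}\Big\}=\Omega(\delta G_l^2/\ell).
\]
As $\theta=\kappa\delta/4$, parts (i) and (ii) follow. In setting (b), $\rho^2\ge\min\{G_g^2/4,\ bG_l^2/(1088m)\}$ and $\theta=\kappa^2$, which gives part (iii). \qed

\subsection{Proof of Theorem~\ref{thm:equi}}

Let $f_i(x)=Lx^2/2$ for all $i$, let $x^0=0$, and write $g^t=Lx^t$. Put $q=4b$ and $\Lambda=G_l/\sqrt q$. For $y\in\{0,1\}^n$, let $\bar A(y)=\Lambda^{-1}\E\,\AGR(\Lambda y)\in[-1,1]$, where the expectation covers both the secret draw and the sampled rule. Consider two scenarios.
\begin{enumerate}
\item Nobody attacks, and client $i$ sends $g^{t-1}+\Lambda(Y_i-q)$, with a fresh $Y\sim\mu_q$ in each round. The variance is at most $G_l^2$.
\item Benign clients send $g^{t-1}$ exactly. A set $S\sim\mu_q$ is drawn once. The coalition is $B=S$ if $|S|\le h$, and is empty otherwise. Its members always send $g^{t-1}+\Lambda$.
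\end{enumerate}
Inequality~\eqref{eq:floor} applies in the second scenario by averaging over $B$.

By translation equivariance, $\E Q^t=\E g^{t-1}+\beta_j$ in scenario $j$, where
\[
\beta_1=\Lambda(\E_{\mu_q}\bar A-q),\qquad\beta_2=\Lambda\,\E\bar A(B).
\]
By~\eqref{eq:size}, $|\E\bar A(B)-\E_{\mu_q}\bar A|\le2\Pr(|S|>h)\le q/2$. Hence $\beta_2-\beta_1\ge\Lambda q/2$, and some $j$ has $|\beta_j|\ge\Lambda q/4$. In that scenario,
\[
\E g^t=(1-L\eta)\,\E g^{t-1}-L\eta\beta_j ,
\]
so $\E g^t\to-\beta_j$. By Jensen's inequality, the left side of~\eqref{eq:floor} has limit inferior at least $\beta_j^2$ as $T\to\infty$. Letting $\eta\to0$ gives $\Phi\ge\beta_j^2\ge qG_l^2/16=\kappa\delta G_l^2/4$. \qed

\end{document}
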